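# Matching Lower and Upper Bounds on Oracle Inequalities for Stochastic Exponentially Concave Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which *high probability* oracle inequalities are achievable in stochastic optimization of Lipschitz, exponentially concave losses. Fix any norm, any compact convex domain, and any remainder function $p$. Up to universal constants and an additive one-dimensional rate, some algorithm has excess risk at most $p(w)$ against every comparator $w$ if and only if $p$ dominates an offset Rademacher process of *linear* functionals. A two-stage bagging procedure achieves every such inequality, even when uniform convergence and online learning both fail. In particular, we obtain the minimax excess risk relative to every compact reference set, convex or not, with no logarithmic gap. Least squares is the hardest problem in the class when the reference set is the whole domain, but it can be polynomially easier otherwise. The upper bound rests on a leave-one-out argument, and the lower bound on a loss that confines any algorithm to a prescribed convex set.

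**Keywords:** exponentially concave losses, oracle inequalities, minimax excess risk, bagging

## 1. Introduction

Let $\mathcal W\subset\mathbb R^d$ be compact and convex. In stochastic optimization, an algorithm receives i.i.d. losses $\ell_t=\ell(\cdot;\xi_t)$, $t=1,\dots,T$, and returns a point $\widehat w\in\mathcal W$, which is judged by its risk $\mathcal L(w)=\mathbb E[\ell(w;\xi)]$. We consider guarantees of the form

$$\mathcal L(\widehat w)\le \mathcal L(w)+p(w)+\varepsilon\qquad\text{for all }w\in\mathcal W, \tag{1}$$

required to hold with probability $1-\delta$ under every distribution. The choice $p=0$ gives the usual excess risk. If $p$ is zero on a set and infinite elsewhere, we get aggregation over that set. Other choices express adaptation to the sparsity or smoothness of the comparator.

For Lipschitz, exponentially concave (exp-concave) losses, Mahdavi, Zhang and Jin (2015) proved an $O(d\log T/T)$ high probability bound for the Online Newton Step of Hazan et al. (2007). They paired it with an $\Omega(d/T)$ lower bound for the square loss. They asked whether the logarithm can be removed, and whether the sparsity of the solution can replace $d$. Their work raises two broader questions. Which functions of the solution can replace the dimension? And is the square loss the right source of lower bounds?

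Later work removed the logarithm under extra conditions, such as smoothness (Koren and Levy, 2015; Mehta, 2017) or a local norm assumption (Puchkin and Zhivotovskiy, 2023). For the square loss, Rakhlin et al. (2017) treated general classes through their entropy, and Liang et al. (2015) through offset Rademacher complexity. The general lower bound of Liang et al. is a difference of two complexities and need not be positive. Vijaykumar (2021) extended the upper bounds to exp-concave losses, in terms of the complexity of the *loss class*. That complexity can be of constant order on easy problems, because uniform convergence fails in stochastic convex optimization (Shalev-Shwartz et al., 2009). Achievable remainders were studied in online learning by Foster et al. (2015), using sequential complexities. Birgé and Massart (2007) found minimal penalties for Gaussian model selection.

We answer both questions. We show that (1) is governed by one functional, which involves only $p$, the curvature, and linear forms of dual norm at most one. The upper and lower bounds hold for each norm, each domain and each $p$. We then show that square losses suffice for the lower bound when competing with the whole domain, and that they do not suffice in general.

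Several ingredients come from earlier work. Bagging (Breiman, 1996) is known to stabilize arbitrary algorithms (Soloff et al., 2024). Montasser (2026) and Hanneke and Shaeiri (2026) gave leave-one-out analyses of bagging for robust classification. The latter fixes one perturbation per held-out example, as we fix one subgradient. Combining forward and backward martingales to obtain deviation bounds follows Aden-Ali et al. (2023). Our second stage is in the spirit of the star estimator of Audibert (2008). Our lower bound starts from a randomly labeled finite population, as in Liang et al. (2015).

**Organization** Section 2 gives the setting, the algorithm and the results. Sections 3 and 4 prove the upper and lower bounds, and Section 5 lists open problems. The appendices contain the remaining proofs.

## 2. The Algorithm and Main Results

Throughout, $\|\cdot\|$ is an arbitrary norm on $\mathbb R^d$ and $\mathcal B_*$ is the unit ball of its dual. We write $\sigma=(\sigma_i)$ for independent uniform signs and $[n]=\{1,\dots,n\}$. The letters $c,C$, with or without subscripts, denote positive universal constants, and $\asymp$ is equality up to such constants. Algorithms observe entire loss functions and may be randomized.

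### 2.1. Definitions and Assumptions

We call a loss, or a distribution of losses, *admissible* if it satisfies the first two conditions below. The third is a standing assumption.

(I) **Exp-concavity** The function $e^{-\alpha\ell}$ is concave on $\mathcal W$. We allow $\alpha=0$, which means that $\ell$ is convex, and then read $1/\alpha=\infty$.

(II) **Lipschitzness** The loss is $1$-Lipschitz on $\mathcal W$. Any other constant can be absorbed into the norm.

(III) **Boundedness** We have $\alpha\operatorname{diam}(\mathcal W)\le1$.

Condition (III) can always be arranged by decreasing $\alpha$. The curvature parameter of Mahdavi et al. (2015) is capped in the same way.

**Lemma 1** *Let $\ell$ be admissible and $u\in\mathcal W$. There is $g\in\mathcal B_*$ such that, for all $w\in\mathcal W$,*

$$\ell(u)-\ell(w)\le\langle g,u-w\rangle-\frac\alpha4\langle g,u-w\rangle^2. \tag{2}$$

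*Moreover,*

$$\frac{\ell(u)+\ell(w)}2-\ell\Big(\frac{u+w}2\Big)\ge\frac\alpha{10}\big(\ell(u)-\ell(w)\big)^2. \tag{3}$$

**Proof** See Appendix A.1. ■

A *remainder* is a lower semicontinuous function $p:\mathcal W\to[0,\infty]$ with $\min p=0$. Let $\mathcal V=\{p<\infty\}$, let $\mathcal W_0$ be its closed convex hull, and let $D=\operatorname{diam}(\mathcal W_0)$.

**Definition 1** *The complexity of a remainder $p$ is*

$$\mathfrak R_n(p)=\sup_{\substack{g_1,\dots,g_n\in\mathcal B_*\\ w_0\in\mathcal W_0}}\mathbb E\sup_{w\in\mathcal V}\Big\{\frac1n\sum_{i=1}^n\big(\sigma_i\langle g_i,w-w_0\rangle-\alpha\langle g_i,w-w_0\rangle^2\big)-p(w)\Big\}.$$

*When $p$ is zero on a compact set $\mathcal V$ and infinite elsewhere, we write $\mathfrak R_n(\mathcal V)$.*

The complexity is nonnegative (take all $g_i=0$) and nonincreasing in $p$. The one-dimensional rate is

$$\rho(\delta)=\min\Big\{\frac{\log(1/\delta)}{\alpha T},\ D\sqrt{\frac{\log(1/\delta)}T},\ D\Big\},\qquad \rho_0=\rho(1/e).$$

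### 2.2. Two-Stage Bagging Algorithm

Let $m=\lfloor T/6\rfloor$. Given losses $f_1,\dots,f_n$ and a set $S\subset[n]$ of size $m$, let $w_S$ be the lexicographically smallest minimizer of $\frac1m\sum_{i\in S}f_i+p$ over $\mathcal W$. Let $\operatorname{Bag}(f_1,\dots,f_n;p)$ be the average of $w_S$ over all such $S$.

> **Algorithm 1** Two-Stage Bagging
>
> **input:** a remainder $p$ and losses $\ell_1,\dots,\ell_T$
> 1. Compute $a=\operatorname{Bag}(\ell_1,\dots,\ell_{3m};p)$.
> 2. Set $\ell'_t(w)=\ell_t\big((a+w)/2\big)$ for $3m<t\le6m$.
> 3. Compute $a'=\operatorname{Bag}(\ell'_{3m+1},\dots,\ell'_{6m};p/2)$.
>
> **return** $\widehat w=(3a+a')/4$

Given $p$, the algorithm does not use the norm, $\alpha$ or $\delta$. Our two main results follow.

**Theorem 1** *Let $T\ge6$ and $0<\delta\le1/2$. For every remainder $p$ and every admissible distribution, with probability at least $1-\delta$, Algorithm 1 satisfies*

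$$\mathcal L(\widehat w)-\min_{\mathcal W}(\mathcal L+p)\le C_1\,\mathfrak R_T(p/C_1)+C_1\,\rho(\delta).$$

**Theorem 2** *For every remainder $p$, every $T\ge1$ and every algorithm, there is an admissible distribution under which, with probability at least $1/64$,*

$$\mathcal L(\widehat w)-\min_{\mathcal W}(\mathcal L+p)\ge c\,\mathfrak R_T(C_2\,p)-\rho_0 .$$

Suppose that any algorithm achieves (1) with $\delta<1/64$. Theorem 2 gives $\mathfrak R_T(C_2p)\le(\varepsilon+\rho_0)/c$. By Theorem 1, Algorithm 1 then achieves (1) with remainder $C_1C_2p$ and slack $O(\varepsilon+\rho(\delta))$. In this sense it achieves every achievable oracle inequality.

For a nonempty compact reference set $\mathcal V\subset\mathcal W$, let $\mathfrak M_{T,\delta}(\mathcal V)$ be the infimum of those $\varepsilon$ for which some algorithm has $\Pr[\mathcal L(\widehat w)>\min_{\mathcal V}\mathcal L+\varepsilon]\le\delta$ under every admissible distribution. Define $\mathfrak M^{\rm sq}_{T,\delta}(\mathcal V)$ in the same way, allowing only admissible *square losses* $(\langle x,w\rangle-y)^2+\text{const}$.

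**Theorem 3** *Let $T\ge6$ and $0<\delta\le1/100$.*

*(a) For every $\mathcal V$, we have $\mathfrak M_{T,\delta}(\mathcal V)\asymp\mathfrak R_T(\mathcal V)+\rho(\delta)$.*

*(b) If $\alpha>0$, then $\mathfrak M_{T,\delta}(\mathcal W)\asymp\mathfrak M^{\rm sq}_{T,\delta}(\mathcal W)$.*

*(c) Take the $\ell_\infty$ norm, $d=T$, $\alpha=1/2$, $\mathcal W=[-1,1]^d$, $\mathcal V=T^{-1/2}\mathcal W$ and $\delta=1/100$. Then $\mathfrak M_{T,\delta}(\mathcal V)\ge cT^{-1/2}$, while $\mathfrak M^{\rm sq}_{T,\delta}(\mathcal V)\le CT^{-2/3}$.*

The right side of (a) does not involve $\mathcal W$. Under (III), leaving the convex hull of $\mathcal V$ therefore gains at most a constant factor against exp-concave losses. By (c), it can gain a polynomial factor against square losses.

**Corollary 1** *Let $\alpha>0$, $T\ge6$ and $0<\delta\le1/2$. In each case below, Algorithm 1 with a suitable $p$ satisfies the stated bound for all $w\in\mathcal W$, with probability at least $1-\delta$.*

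*(a) For any norm and any domain containing $0$, with $s=\|w\|_0$,*

$$\mathcal L(\widehat w)-\mathcal L(w)\le C\,\frac{s\log(ed/s)+\log(1/\delta)}{\alpha T}\le C\,\frac{d+\log(1/\delta)}{\alpha T}.$$

*(b) For the $\ell_\infty$ norm and $\mathcal W=[0,1]^d$, with $\operatorname{TV}(w)=\sum_j|w_{j+1}-w_j|$,*

$$\mathcal L(\widehat w)-\mathcal L(w)\le \frac{C}{\alpha^{1/3}}\Big(\frac{1+\operatorname{TV}(w)}T\Big)^{2/3}+C\,\frac{\log(1/\delta)}{\alpha T}.$$

**Proof** See Appendix A.3. ■

Part (a) covers both questions of Mahdavi et al. (2015). Part (b) has no dependence on $d$, and neither standard technique can prove it. To see this, take $d=2^T+1$ and $\alpha=1$.

*Online learning fails.* An adversary can bisect the index range and present $\frac12(w_j-y)^2$ with fair labels $y\in\{0,1\}$. This forces expected regret $T/8$ against a monotone $0/1$ vector (cf. Kotłowski et al., 2016).

*Uniform convergence fails.* Adapting Shalev-Shwartz et al. (2009), let $\ell(w;\xi)=\frac14\max_{j\in\xi}(w_{j+1}-w_j)_+^2$ for a uniformly random $\xi\subset[d-1]$. With probability at least $1-1/e$, some monotone $0/1$ vector has empirical risk $0$ and risk $1/8$.

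## 3. Generalization of Two-Stage Bagging

We prove the following explicit form of the upper bound.

**Theorem 4** *With probability at least $1-\delta$,*

$$\mathcal L(\widehat w)-\min_{\mathcal W}(\mathcal L+p)\le32\,\mathfrak R_m(p/50)+\min\Big\{\frac{160\log(2/\delta)}{\alpha m},\ 5D\sqrt{\frac{\log(2/\delta)}m}\Big\}.$$

Theorem 1 follows. Indeed, $m\ge T/11$, and padding with zero vectors shows that $m\,\mathfrak R_m(q)\le T\,\mathfrak R_T(mq/T)$ for every remainder $q$. Also, the left side never exceeds $D$, because $\widehat w\in\mathcal W_0$. In particular, we may assume $D>0$.

The proof uses three lemmas. Call a function $w\mapsto\langle g,u-w\rangle$, with $g\in\mathcal B_*$ and $u\in\mathcal W_0$, a *residual*.

**Lemma 2** *Let $(r_k,r'_k)_{k\le n}$ be random pairs of residuals whose joint law is unchanged by swapping the members of any pair. Then*

$$\mathbb E\sup_{w\in\mathcal V}\Big\{\frac1n\sum_{k=1}^n\Big(r_k(w)-\frac\alpha4r_k(w)^2-r'_k(w)\Big)-p(w)\Big\}\le25\,\mathfrak R_n(p/25).$$

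**Proof** See Appendix A.2. ■

The next lemma is deterministic. It is the step that replaces the loss class by linear forms.

**Lemma 3** *Let $f_1,\dots,f_n$ be admissible, with $n\ge2m$, and let $u_i=\operatorname{Bag}((f_j)_{j\ne i};p)$. For every $v\in\mathcal V$,*

$$\frac1n\sum_{i=1}^n\big(f_i(u_i)-f_i(v)\big)\le p(v)+25\,\mathfrak R_m(p/25).$$

We turn this into a deviation bound at the cost of a variance term $V(u,v)=\mathbb E(\ell(u;\xi)-\ell(v;\xi))^2$.

**Lemma 4** *Fix $v\in\mathcal V$ and $0<\lambda\le1/(2D)$. With probability at least $1-\delta$, the point $a=\operatorname{Bag}(\ell_1,\dots,\ell_{3m};p)$ satisfies*

$$\mathcal L(a)-\mathcal L(v)\le p(v)+25\,\mathfrak R_m(p/25)+2\lambda D^2+\frac{2\log(1/\delta)}{\lambda m}.$$

*If $\lambda\le\alpha/8$, the same holds with $V(a,v)$ in place of $D^2$.*

The comparator need not minimize $\mathcal L$ over a convex set, so its excess risk does not control $V(a,v)$. The second stage cancels this term.

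**Proof of Theorem 4** Let $v$ minimize $\mathcal L+p$. Put $b=(a+v)/2$ and $b'=(a+a')/2$, so that $\widehat w=(a+b')/2$. Define the nonnegative quantities

$$J=\frac{\mathcal L(a)+\mathcal L(v)}2-\mathcal L(b),\qquad J'=\frac{\mathcal L(a)+\mathcal L(b')}2-\mathcal L(\widehat w).$$

By (3), $\alpha V(a,v)\le10J$ and $\alpha V(a,b')\le10J'$.

Next, $\ell(a)-\ell(b)=\frac12(\ell(a)-\ell(v))+\zeta$, where $\zeta=\frac12(\ell(a)+\ell(v))-\ell(b)$ lies in $[0,D/2]$ and has mean $J$. Hence $V(a,b)\le\frac12V(a,v)+DJ$, and so $\alpha V(a,b)\le6J$. It follows that

$$\alpha V(b',b)\le2\alpha V(a,b)+2\alpha V(a,b')\le12J+20J'.$$

Suppose the first term of the minimum is the smaller one. Apply Lemma 4, with $\lambda=\alpha/64$ and confidence parameter $\delta/2$, to each stage. For the second stage we condition on $a$, which makes the $\ell'_t$ i.i.d. and admissible. Set

$$\varepsilon=25\,\mathfrak R_m(p/50)+\frac{128\log(2/\delta)}{\alpha m}.$$

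With probability at least $1-\delta$,

$$\mathcal L(a)\le\mathcal L(v)+p(v)+\frac{10J}{32}+\varepsilon,\qquad \mathcal L(b')\le\mathcal L(b)+\frac{p(v)}2+\frac{12J+20J'}{32}+\varepsilon. \tag{4}$$

Using the definitions of $J'$ and $J$,

$$\begin{aligned}\mathcal L(\widehat w)&\le\frac34\mathcal L(a)+\frac14\big(\mathcal L(v)+p(v)\big)-\frac J2-J'+\frac{6J+10J'}{32}+\frac\varepsilon2\\&\le\mathcal L(v)+p(v)+\Big(\frac{13.5}{32}-\frac12\Big)J+\Big(\frac{10}{32}-1\Big)J'+\frac54\varepsilon\\&\le\mathcal L(v)+p(v)+\frac54\varepsilon .\end{aligned}$$

Now suppose the second term is the smaller one. If $\log(2/\delta)>m/4$, it exceeds $D$ and the claim is trivial. Otherwise use the first form of Lemma 4 with $\lambda=D^{-1}\sqrt{\log(2/\delta)/m}$. This gives (4) without the terms in $J$ and $J'$, and with $\varepsilon=25\mathfrak R_m(p/50)+4D\sqrt{\log(2/\delta)/m}$. The same calculation finishes the proof. ■

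### 3.1. Proof of Lemma 3

Let $g_i$ be given by Lemma 1 for $f_i$ at $u_i$, and let $r_i(w)=\langle g_i,u_i-w\rangle$. These $n$ residuals are fixed for the rest of the proof.

Draw distinct indices $i_1,\dots,i_m,j_1,\dots,j_m$ uniformly from $[n]$, and let $S=\{i_1,\dots,i_m\}$. Given $j_k=j$, the set $S$ is uniform among the $m$-subsets that avoid $j$. The conditional mean of $w_S$ is then $u_j$, so

$$\mathbb E\,r_{j_k}(w_S)=0. \tag{5}$$

By (2) and the optimality of $w_S$,

$$\frac1m\sum_{i\in S}f_i(u_i)\le\frac1m\sum_{i\in S}f_i(v)+p(v)+\frac1m\sum_{i\in S}\Big(r_i(w_S)-\frac\alpha4r_i(w_S)^2\Big)-p(w_S).$$

Take expectations and subtract the average of (5) over $k$ from the right side. Then replace $w_S$ by a supremum over $\mathcal V$. Lemma 2, applied to the pairs $(r_{i_k},r_{j_k})$, gives the claim. ■

### 3.2. Proof of Lemma 4

Let $\mu=p(v)+25\mathfrak R_m(p/25)$ and $a_t=\operatorname{Bag}(\ell_1,\dots,\ell_t;p)$. Define

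$$X_t=\ell_t(a_{t-1})-\ell_t(v),\qquad 2m<t\le3m.$$

Products and sums below run over this range. Note that $|\lambda X_t|\le1/2$.

Let $\mathcal E_t$ be generated by the unordered sample $\{\ell_1,\dots,\ell_t\}$ together with $\ell_{t+1},\dots,\ell_{3m}$. For $s>t$, the variable $X_s$ is $\mathcal E_t$-measurable. By exchangeability and Lemma 3, $\mathbb E[X_t\mid\mathcal E_t]\le\mu$. Conditioning successively on $\mathcal E_{2m+1},\dots,\mathcal E_{3m}$ gives

$$\mathbb E\prod_t(1+\lambda X_t)\le e^{m\lambda\mu}.$$

In the forward direction, let $M_t=\mathbb E[(1+\lambda X_t)^{-1}\mid\ell_1,\dots,\ell_{t-1}]$. Then $\mathbb E\prod_t\big((1+\lambda X_t)M_t\big)^{-1}=1$. By the Cauchy–Schwarz inequality,

$$\mathbb E\prod_tM_t^{-1/2}\le e^{m\lambda\mu/2}.$$

Let $\Gamma(w)$ be either $\mathcal L(w)-\mathcal L(v)-2\lambda D^2$ or $\mathcal L(w)-\mathcal L(v)-2\lambda V(w,v)$. Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, we have $M_t\le e^{-\lambda\Gamma(a_{t-1})}$. Therefore

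$$\mathbb E\exp\Big(\frac\lambda2\sum_t\big(\Gamma(a_{t-1})-\mu\big)\Big)\le1. \tag{6}$$

The first choice of $\Gamma$ is convex. The second is convex on $\mathcal W_0$ when $\lambda\le\alpha/8$. Indeed, $\phi(x)=x-2\lambda x^2$ satisfies $\phi'\ge1/2$ and $\phi''+\alpha\phi'\ge0$ on $[-D,D]$. Thus $z\mapsto\phi(-\alpha^{-1}\log z)$ is convex and decreasing on the corresponding range. Its composition with the concave function $e^{-\alpha(\ell(w)-\ell(v))}$ is convex, and $\Gamma$ is the expectation of this composition.

Finally, $\mathbb E[a_{t-1}\mid\mathcal E_{3m}]=a$. Conditional Jensen's inequality turns (6) into $\mathbb E\exp\big(\frac{\lambda m}2(\Gamma(a)-\mu)\big)\le1$, and Markov's inequality concludes. ■

## 4. A Lower Bound on the Generalization of Any Algorithm

The main difficulty is that an algorithm may output points where $p$ is large or infinite, and may beat every comparator by doing so. We first locate a set on which both $p$ and the curvature are small compared with the Rademacher average. We then confine the algorithm to the convex hull of that set.

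We use three standard facts.

- **Contraction** (Meir and Zhang, 2003). If $\phi$ is $L$-Lipschitz on the ranges of the $h_i$, then for any offset $H$,
$$\mathbb E\sup_w\Big\{\sum_i\sigma_i\phi(h_i(w))+H(w)\Big\}\le\mathbb E\sup_w\Big\{L\sum_i\sigma_ih_i(w)+H(w)\Big\}.$$
- **Khintchine–Kahane** (Latała and Oleszkiewicz, 1994). Every seminorm $\nu$ satisfies $\mathbb E\nu(\sigma)^2\le2(\mathbb E\nu(\sigma))^2$.
- **Concentration** (Boucheron et al., 2013, Theorem 6.10). If $Z=\sup_{z\in A}\langle\sigma,z\rangle$ and $\|z\|_2^2\le v$ on $A$, then $\Pr[Z>\mathbb EZ+t]\le e^{-t^2/(8v)}$ for $t>0$.

All hard instances are built from the functions

$$q_{\theta,s}(t)=\frac\theta9\big(\theta\alpha t^2-st\big),\qquad 0<\theta\le1,\quad s=\pm1.$$

For $\alpha|t|\le1$ we have $|q'_{\theta,s}|\le\theta/3$ and $q''_{\theta,s}\ge\alpha(q'_{\theta,s})^2$. Hence $q_{\theta,s}(\langle x,w-w_0\rangle)$ is admissible for $x\in\mathcal B_*$ and $w_0\in\mathcal W$. It is a square loss when $\alpha>0$.

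For compact convex $K\subset\mathcal W$, the *confining loss* $q_{1,-1}(\operatorname{dist}(w,K))$ is also admissible. This is because the distance is convex and $1$-Lipschitz, and $q_{1,-1}$ is increasing on $[0,\infty)$. Its slope there is at least $1/9$.

**Lemma 5** *Let $K\subset\mathcal W$ be compact and convex. Let $w_0\in K$, $x_1,\dots,x_N\in\mathcal B_*$ and $0<\theta\le1/3$. Put $h_i(w)=\langle x_i,w-w_0\rangle$ and, for $s\in\mathbb R^N$,*

$$G(s,w)=\sum_{i=1}^N\big(s_ih_i(w)-\theta\alpha h_i(w)^2\big),\qquad F(s)=\max_{w\in K}G(s,w).$$

*With $I_1,\dots,I_T$ independent and uniform on $[N]$, let*

$$\Theta=\mathbb E\max_{w\in K}\Big\{\sum_{t=1}^T\sigma_th_{I_t}(w)-\theta\alpha\sum_{i=1}^Nh_i(w)^2\Big\}.$$

*For every algorithm there are $s\in\{\pm1\}^N$ and an admissible distribution, with $\mathcal L=-\frac\theta{18N}G(s,\cdot)$ on $K$, such that with probability at least $1/64$,*

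$$\mathcal L(\widehat w)-\min_K\mathcal L\ge\frac\theta{18N}\Big(\frac{\mathbb EF(\sigma)}{18}-32\,\Theta\Big).$$

*If $K=\mathcal W$ and $\alpha>0$, only square losses are used.*

**Proof** Given $s$, draw the confining loss with probability $1/2$. Otherwise draw $q_{\theta,s_I}(h_I(\cdot))$ with $I$ uniform on $[N]$. When $K=\mathcal W$, the confining loss is zero.

Since $\theta/3\le1/9$, moving $\widehat w$ to a nearest point of $K$ cannot increase the risk, whatever $s$ is. So we may assume $\widehat w\in K$. We may also give the algorithm $(I_t,s_{I_t})_{t\le T}$, from which it can simulate its sample. Take $s$ uniformly at random. We may assume $\mathbb EF(\sigma)>0$, since the claim is trivial otherwise.

*The optimum is often large.* The function $F$ is convex and nonnegative, with $F(0)=0$. Shrinking $w$ toward $w_0$ shows that $F(tz)\le t^2F(z)$ for $t\ge1$. Let $\tau=\frac29\mathbb EF(\sigma)$, and let $\nu$ be the seminorm with unit ball $\{z:F(z)+F(-z)\le\tau\}$. Then

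$$F(z)+F(-z)\le\tau\big(1+\nu(z)^2\big).$$

Hence $\mathbb E\nu(s)^2\ge8$, and $\mathbb E\nu(s)\ge2$ by Khintchine–Kahane. The Paley–Zygmund inequality gives $\Pr[\nu(s)>1]\ge1/8$. By symmetry,

$$\Pr\big[F(s)>\mathbb EF(\sigma)/9\big]\ge1/16. \tag{7}$$

*The algorithm gains little.* Obtain $s^0$ from $s$ by zeroing the unobserved coordinates, and $s'$ by flipping them. Write $\Delta(s)=F(s)-G(s,\widehat w)$. The vectors $s$ and $s'$ produce the same observations, so $\Delta(s)$ and $\Delta(s')$ have the same law. Moreover,

$$\Delta(s)+\Delta(s')=F(s)+F(s')-2G(s^0,\widehat w)\ge F(s)-2F(s^0).$$

In the definition of $\Theta$, average out the signs of all repeated occurrences of an index. Jensen's inequality gives $\mathbb EF(s^0)\le\Theta$, so $F(s^0)\le32\Theta$ with probability at least $31/32$.

Together with (7), this shows that with probability at least $1/32$, one of $\Delta(s),\Delta(s')$ is at least $\mathbb EF(\sigma)/18-32\Theta$. Thus $\Delta(s)$ is that large with probability at least $1/64$, and the same holds for some fixed $s$. ■

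**Lemma 6** *Let $q$ be a remainder with $R=\mathfrak R_T(q)>512\rho_0$. There are $r\ge R/4$, a nonempty compact set $U$, a point $w_0\in\mathcal W_0$ and $g_1,\dots,g_T\in\mathcal B_*$ such that*

$$\frac\alpha T\sum_i\langle g_i,w-w_0\rangle^2+q(w)\le r\ \text{ on }U,\qquad \mathbb E\max_{w\in U}\frac1T\sum_i\sigma_i\langle g_i,w-w_0\rangle\ge\frac r4.$$

**Proof** See Appendix B.1. ■

We will apply Lemma 5 to $k$ copies of a list $g_1,\dots,g_T$, where

$$\kappa=15000,\qquad k=2\kappa^2,\qquad N=kT.$$

A sum of $k$ signs has mean absolute value at least $\kappa$, by Khintchine–Kahane. Condition on the signs of the $T$ block sums, and apply Jensen's inequality and contraction. For any offset $H$, this gives

$$\mathbb E\sup_w\Big\{\sum_{i\le N}\sigma_i\langle x_i,w-w_0\rangle+H(w)\Big\}\ge\mathbb E\sup_w\Big\{\kappa\sum_{i\le T}\sigma_i\langle g_i,w-w_0\rangle+H(w)\Big\}. \tag{8}$$

**Proof of Theorem 2** Set $\theta=1/(32k)$, $C_2=288k/\theta$, $c=1/(4C_2)$ and $R=\mathfrak R_T(C_2p)$. If $R\le512\rho_0$, the claimed bound is nonpositive and the zero loss proves it. Otherwise take $r$ and $U$ from Lemma 6. Note that $p\le r/C_2$ on $U$.

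Fix $w_1\in U$ and let $\lambda=\alpha/32$. For a list $g\in\mathcal B_*^T$, define

$$A(g)=\mathbb E\max_{w\in U}\sum_i\sigma_i\langle g_i,w-w_1\rangle,\qquad Q(g)=\max_{w\in U}\sum_i\langle g_i,w-w_1\rangle^2.$$

The list from Lemma 6 has $A\ge Tr/4$ and $\alpha Q\le4Tr$. Hence

$$\Phi:=\max_{g\in\mathcal B_*^T}\{A(g)-\lambda Q(g)\}\ge Tr/8.$$

From now on let $g$ attain this maximum. Then $A(g)\ge\Phi$. Comparing with $g/2$ gives $A(g)/2-\lambda Q(g)/4\le\Phi$, and therefore

$$\lambda Q(g)\le2\Phi. \tag{9}$$

Maximality also controls resampling. Let $g_I$ consist of $T$ independent uniform draws from the list $g$. Symmetrization and contraction give $\mathbb EQ(g_I)\le Q(g)+4D\,\mathbb EA(g_I)$. Since $4\lambda D\le1/8$,

$$\mathbb EA(g_I)\le\Phi+\lambda\,\mathbb EQ(g_I)\le3\Phi+\tfrac18\mathbb EA(g_I).$$

Thus $\mathbb EA(g_I)\le4\Phi$.

Apply Lemma 5 with $K=\operatorname{conv}U$, center $w_1$, and $k$ copies of $g$. A linear function has the same maximum on $K$ as on $U$. On $U$, the quadratic part of $G$ is at most $\lambda Q(g)\le2\Phi$, by (9). These two facts and (8) give

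$$\Theta\le4\Phi,\qquad\mathbb EF(\sigma)\ge(\kappa-2)\Phi,\qquad\max_{w\in U}G(s,w)\ge F(s)-2\Phi.$$

With probability at least $1/64$, therefore,

$$\mathcal L(\widehat w)-\min_U\mathcal L\ge\frac{\theta\Phi}{18N}\Big(\frac{\kappa-2}{18}-130\Big)\ge\frac{\theta r}{144k}=\frac{2r}{C_2}.$$

Since $p\le r/C_2$ on $U$, we conclude that $\mathcal L(\widehat w)-\min(\mathcal L+p)\ge r/C_2\ge cR$. ■

**Proof of Theorem 3** The upper bounds in (a) and (b) follow from Theorem 1, because scaling does not change a remainder with values in $\{0,\infty\}$.

We first prove a lower bound of $c\rho(\delta)$, using square losses when $\alpha>0$. Assume $D>0$. Choose $v_\pm\in\mathcal V$ and $g\in\mathcal B_*$ with $\langle g,v_+-v_-\rangle=D$. Set

$$\eta=\min\Big\{\frac12,\sqrt{\frac{\log(1/\delta)}{8T}}\Big\},\qquad\tau=\min\Big\{1,\frac\eta{\alpha D}\Big\},\qquad h(w)=\tau\Big\langle g,w-\frac{v_++v_-}2\Big\rangle.$$

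Under $\mathrm P_\pm$, the loss is $q_{1,s}(h(\cdot))$, where $s$ is a random sign with mean $\pm\eta$. Then

$$\mathcal L_\pm(v_\pm)\le-\eta\tau D/36\le-c\rho(\delta),$$

while $\mathcal L_\pm(w)\ge0$ whenever $\pm h(w)\le0$.

The Kullback–Leibler divergence between the two samples is at most $4T\eta^2$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). So under one of $\mathrm P_\pm$, the event $\pm h(\widehat w)\le0$ has probability at least $\sqrt\delta/4>\delta$. This proves the bound $c\rho(\delta)$. Since $\rho_0\le\rho(\delta)$, combining it with Theorem 2 gives (a).

For (b), let $g$ and $w_0$ attain $R=\mathfrak R_T(\mathcal W)$. Apply Lemma 5 with $K=\mathcal W$, $k$ copies of $g$, and $\theta=1/(4k)$. By (8), $\mathbb EF(\sigma)\ge\kappa TR$.

To bound $\Theta$, put $r'_t=-\sigma_th_{I_t}$, and let $(r_t)$ be an independent copy of $(r'_t)$. For each $w$,

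$$\mathbb E\sum_t\Big(r_t(w)-\frac\alpha4r_t(w)^2\Big)=-\theta\alpha\sum_{i\le N}h_i(w)^2.$$

Jensen's inequality and Lemma 2 give $\Theta\le25TR$. Since $\kappa/18-800\ge1$, Lemma 5 yields $\mathfrak M^{\rm sq}_{T,\delta}(\mathcal W)\ge\theta R/(18k)$. This proves (b). Part (c) is proved in Appendix B.2. ■

## 5. Conclusions and Future Work

One linear complexity determines the achievable oracle inequalities of stochastic exp-concave optimization, and two-stage bagging attains them. The square loss captures the difficulty of competing with a convex domain. It need not capture that of competing with a subset.

Three problems remain. First, the results are statistical: Algorithm 1 averages exponentially many minimizers, each of which may be hard to compute when $p$ is not convex. Second, when $\alpha\operatorname{diam}(\mathcal W)\gg1$, our upper bound holds with $\alpha$ capped, but we do not claim that it is then optimal. Third, the universal constants are very large. Sharp constants would locate the exact threshold at which a remainder becomes achievable.

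## Appendix A. Remaining Proofs for the Upper Bound

### A.1. Proof of Lemma 1

The function $w\mapsto\min_{v\in\mathcal W}\{\ell(v)+\|w-v\|\}$ is a convex, $1$-Lipschitz extension of $\ell$ to $\mathbb R^d$. Let $g\in\mathcal B_*$ be a subgradient of it at $u$, and put $r=\langle g,u-w\rangle$. For $\alpha=0$, both claims follow from convexity.

For $\alpha>0$ and $0<t\le1$, the subgradient inequality and exp-concavity give

$$e^{\alpha tr}\ge e^{\alpha(\ell(u)-\ell(u+t(w-u)))}\ge1-t+te^{\alpha(\ell(u)-\ell(w))}.$$

Letting $t\to0$ yields $e^{\alpha(\ell(u)-\ell(w))}\le1+\alpha r$. Now (2) follows from $\log(1+x)\le x-x^2/4$ on $(-1,1]$.

By exp-concavity, the left side of (3) is at least $\alpha^{-1}\log\cosh x$, where $x=\alpha(\ell(u)-\ell(w))/2$. Since $|x|\le1/2$, we have $\log\cosh x\ge2x^2/5$. ■

### A.2. Proof of Lemma 2

Swap the $k$th pair when $\sigma_k=-1$. With $\phi(t)=t-\alpha t^2/8$, the $k$th summand becomes

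$$\Big(\sigma_k\phi(r_k)-\frac\alpha8r_k^2\Big)+\Big(-\sigma_k\phi(r'_k)-\frac\alpha8r_k'^2\Big).$$

Split the supremum into two parts, giving half of $p$ to each. The two parts have equal expectations, and $\phi$ is $5/4$-Lipschitz on $[-D,D]$. By contraction, the quantity to be bounded is at most

$$2\,\mathbb E\sup_{\mathcal V}\Big\{\frac1n\sum_k\Big(\frac54\sigma_kr_k-\frac\alpha8r_k^2\Big)-\frac p2\Big\}=25\,\mathbb E\sup_{\mathcal V}\Big\{\frac1n\sum_k\big(\sigma_ke_k-\alpha e_k^2\big)-\frac p{25}\Big\},$$

where $e_k=r_k/10$.

Condition on the residuals, and let $w_0$ minimize $\sum_ke_k^2$ over $\mathcal W_0$. Write $e_k(w)=e_k(w_0)+\langle g_k,w-w_0\rangle$, with $g_k\in\mathcal B_*$. First-order optimality gives

$$\sum_ke_k(w)^2\ge\sum_k\langle g_k,w-w_0\rangle^2\qquad\text{for all }w\in\mathcal W_0.$$

Since $\sum_k\sigma_ke_k(w_0)$ has mean zero, Definition 1 gives the claim. ■

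### A.3. Proof of Corollary 1

In each case we bound $\mathfrak R_T(q)$ for a remainder $q$, and apply Theorem 1 with $p=C_1q$.

**(a)** Let $q(w)=6s\log(ed/s)/(\alpha T)$, where $s=\|w\|_0$ and $q(0)=0$. Fix $g_1,\dots,g_T$ and $w_0$.

For $w$ supported in a set $I$, the vector $h=(\langle g_i,w-w_0\rangle)_i$ lies in an affine space $h_0+E$, where $\dim E\le|I|$ and $h_0\perp E$. Let $\Pi$ be the orthogonal projection onto $E$. Then

$$\langle\sigma,h\rangle-\alpha\|h\|_2^2\le Y_I:=\langle\sigma,h_0\rangle-\alpha\|h_0\|_2^2+\frac{\|\Pi\sigma\|_2^2}{4\alpha}.$$

For a standard Gaussian vector $z$,

$$\mathbb Ee^{\|\Pi\sigma\|_2^2/4}=\mathbb Ee^{\langle\sigma,\Pi z\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi z\|_2^2/4}\le2^{|I|/2}.$$

Also $\mathbb Ee^{\alpha\langle\sigma,h_0\rangle-\alpha^2\|h_0\|_2^2}\le1$. By Cauchy–Schwarz, $\mathbb Ee^{\alpha Y_I/2}\le2^{|I|/4}$. Summing over $I$ and using $\binom ds\le(ed/s)^s$,

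$$\mathbb E\exp\max_I\Big\{\frac\alpha2Y_I-3|I|\log\frac{ed}{|I|}\Big\}\le\sum_{s\ge0}e^{-s}\le2.$$

Jensen's inequality gives $\mathfrak R_T(q)\le2/(\alpha T)$.

**(b)** Let $q(w)=C_0\alpha^{-1/3}(\operatorname{TV}(w)/T)^{2/3}$. We show that $\mathfrak R_T(q)\le C\alpha^{-1/3}T^{-2/3}$. Since $\rho_0\le\alpha^{-1/3}T^{-2/3}$, we may assume that Lemma 6 applies. On the resulting set $U$,

$$\operatorname{TV}(w)\le M:=T\alpha^{1/2}(r/C_0)^{3/2}.$$

The weights $\mu_j=T^{-1}\sum_i|g_{ij}|$ sum to at most one, and $T^{-1}\sum_i\langle g_i,z\rangle^2\le\sum_j\mu_jz_j^2$ for all $z$.

Monotone functions with values in $[0,1]$ have $L_2$ entropy at most $C/\epsilon$ at scale $\epsilon$, under every probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). Each $w\in U$ is a difference of two monotone vectors with entries in $[0,1+M]$. So $U$ has entropy at most $C(1+M)/\epsilon$. Dudley's integral, taken up to the radius $\sqrt{r/\alpha}$, gives

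$$\frac r4\le C\sqrt{\frac{1+M}T}\Big(\frac r\alpha\Big)^{1/4}\le\frac C{\sqrt T}\Big(\frac r\alpha\Big)^{1/4}+\frac{Cr}{C_0^{3/4}}.$$

For large $C_0$, the last term is at most $r/8$. Hence $\mathfrak R_T(q)\le4r\le C\alpha^{-1/3}T^{-2/3}$. ■

## Appendix B. Remaining Proofs for the Lower Bound

### B.1. Proof of Lemma 6

Since $R>0$, we have $D>0$ and $\rho_0>0$. Choose $g_1,\dots,g_T$ and $w_0$ with $\mathbb E\sup_w\{Z(w)-H(w)\}\ge R/2$, where

$$Z(w)=\frac1T\sum_i\sigma_i\langle g_i,w-w_0\rangle,\qquad H(w)=\frac\alpha T\sum_i\langle g_i,w-w_0\rangle^2+q(w).$$

For $j\ge0$, let $r_j=2^jR/4$, $U_j=\{H\le r_j\}$ and $Z_j=\max_{U_j}Z$. The sets $U_j$ are compact, and we omit those that are empty. Suppose, for a contradiction, that $\mathbb EZ_j<r_j/4$ for every $j$.

The linear forms defining $Z_j$ have squared Euclidean norm at most $\min\{r_j/(\alpha T),D^2/T\}$. This is at most $r_j\rho_0$, because $r_j\ge128\cdot2^j\rho_0$. By concentration,

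$$\mathbb E(Z_j-r_j/2)_+\le\int_{r_j/4}^\infty e^{-t^2/(8r_j\rho_0)}\,dt\le16\rho_0\,e^{-2^j}.$$

Splitting according to the first $j$ with $w\in U_j$ gives

$$\sup_w\{Z(w)-H(w)\}\le\frac{r_0}2+\sum_j(Z_j-r_j/2)_+.$$

The right side has expectation at most $R/8+16\rho_0<R/2$, a contradiction. ■

### B.2. Proof of Theorem 3(c)

Let $\eta=T^{-1/2}$. Taking the $g_i$ to be the standard basis and $w_0=0$ gives $\mathfrak R_T(\mathcal V)\ge\eta-\eta^2/2\ge\eta/2$. The lower bound follows from part (a).

An admissible square loss has the form $\ell(w)=\ell(0)-\langle b,w\rangle+\langle x,w\rangle^2$. Lipschitzness on the cube forces $\|b\|_1\le1$ and $\|x\|_1\le1$. Put $\beta=\mathbb Eb$ and $\nu_j=\mathbb E|b_j|$, so that $|\beta_j|\le\nu_j$ and $\sum_j\nu_j\le1$. For every $w\in\mathcal W$,

$$\mathcal L(w)-\min_{\mathcal V}\mathcal L\le\eta\|\beta\|_1-\langle\beta,w\rangle+\|w\|_\infty^2. \tag{10}$$

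Let each sample cast at most one vote: with probability $|b_j|$, it votes $\operatorname{sign}(b_j)$ on coordinate $j$. Let $N_j$ be the number of votes on $j$, and let $z_j$ be their mean, or zero if there are none. Given the coordinates chosen, the votes are independent, and those on $j$ have mean $\beta_j/\nu_j$. The sums below omit coordinates with $\nu_j=0$.

We have $\Pr[N_j=0]\le1/(1+T\nu_j)$ and $d=T$. By Cauchy–Schwarz,

$$\mathbb E\langle\beta,z\rangle=\sum_j\frac{\beta_j^2}{\nu_j}\Pr[N_j>0]\ge\sum_j\frac{\beta_j^2}{\nu_j+1/T}\ge\frac{\|\beta\|_1^2}2.$$

The events $\{N_j=0\}$ are pairwise negatively correlated, and $\mathbb E[\mathbf 1\{N_j>0\}/N_j]\le2/(T\nu_j)$. The law of total variance therefore gives

$$\operatorname{Var}\langle\beta,z\rangle\le\sum_j\frac{2\beta_j^2}{T\nu_j}+\sum_j\frac{\nu_j^2}{1+T\nu_j}\le\frac3T.$$

Output $\widehat w=tz$ with $t=T^{-1/3}$. By (10) and Chebyshev's inequality, with probability at least $1-\delta$ the excess risk is at most

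$$\eta\|\beta\|_1-\frac t2\|\beta\|_1^2+t^2+t\sqrt{\frac3{T\delta}}\le\frac32T^{-2/3}+\sqrt{\frac3\delta}\,T^{-5/6}.$$

For $\delta=1/100$, this is at most $CT^{-2/3}$. ■
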